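# Distributed parametric and nonparametric regression by idempotent consensus: sharp error–communication trade-offs in large networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A consensus protocol whose merge rule is commutative, associative and idempotent, such as max-consensus, reaches exact agreement as soon as information has flooded the network, whatever the topology. We determine how accurately one run of such a protocol can solve a Bayesian regression problem. For Gaussian priors and Gaussian noise, messages of expected length $B$ bits in a network of $S$ sensors are asymptotically worth $2B\ln S/\kappa$ optimally designed scalar measurements, where $\kappa=1.980\ldots$ That is, the least mean square error over all protocols is that of a centralized estimator fed with these measurements.

The result holds when $B\to\infty$, $\ln B=o(\ln S)$, and $S$ is known only up to a diverging factor $S^{o(1)}$. We prove it for Gaussian process regression with any Hölder kernel on a cube, if the sensor density is bounded below and $\ln S=B^{o(1)}$. We also prove it for linear models with bounded signal-to-noise ratio and $o(B/\ln\ln S)$ parameters, among protocols whose states fit in $S^{o(1)}$ bits. With Laplace noise the nonparametric value becomes $B/\kappa$. A non-asymptotic bound shows that, with Gaussian noise, $B$ bits are never worth more than $8B\ln(2S)$ measurements, in any dimension and even if $S$ is known.

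**Key words:** distributed learning, Gaussian processes, max-consensus, anonymous networks, Fisher information, optimal design, communication constraints

## 1 Introduction

A sensor network without a fusion center must combine its measurements along whatever paths are available. The same measurement may then reach a node many times, and anonymous nodes cannot tell that this has happened. One remedy is to merge messages with an idempotent rule, such as a maximum or a bitwise OR, so that repeated information has no effect. Such a rule needs no weights, acknowledgements or knowledge of the graph, and it tolerates lost and duplicated packets. This paper computes the statistical accuracy that must be given up in return.

### 1.1 Literature review

Our starting point is the work of Varagnolo, Pillonetto and Schenato [1], continued in [2]. There, agents on a changing topology want a common estimate of a parameter vector or a function. They know only the distribution of their locations and bounds $S_{\min}\le S\le S_{\max}$ on their number. The authors compare the accuracy and communication cost of several estimators based on average consensus. They assume that the consensus has converged, and leave the effect of finitely many steps for future work.

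Idempotent protocols terminate after finitely many steps. They have been used to estimate network size [3,4] and to approximate sums [5,6,7]. Nath et al. [6] characterized aggregation that is insensitive to order and duplication by algebraic properties of this kind. In data fusion, the double counting that these protocols avoid is often handled by conservative rules such as covariance intersection [8].

For counting, the basic construction is due to Flajolet and Martin [9]. Pettie and Wang [10] introduced the ratio of entropy to Fisher information as a figure of merit, and showed that this construction attains $\kappa=1.98016\ldots$ bits. They proved that $\kappa$ is optimal among *linearizable* sketches and asked about general mergeable ones. Order-dependent sketches can do better [11]. For linearizable sketches with a fixed-size state, the constant rises to $2.459\ldots$ [12]. These results concern a single scalar, the number of agents.

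Lower bounds for communication-constrained estimation are available for parametric [13,14] and nonparametric [15] models. They bound the information in each sensor's message and add over the sensors, so they allow an accuracy that grows in proportion to $S$. We borrow from [14] the combination of a Fisher information bound with the van Trees inequality. Our optimal protocol also uses the idea of censoring uninformative sensors [16].

### 1.2 Contribution

We consider the two Bayesian scenarios of [1] and optimize over the state space, the merge rule, the encoder and the decoder. Let $D(n)$ be the least error of a centralized estimator that may allocate $n$ scalar measurements as it wishes. This is the value of a Bayesian optimal design problem [17].

The main results, Theorems 6 and 7, state that with Gaussian noise the optimal error is

$$(1+o(1))\,D\!\left(\frac{2B\ln S}{\kappa}\right).$$

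They hold in the large-network regime of Assumption 2, under the further conditions summarized in the abstract. Theorems 5 and 7(a) give the lower bound $D(8B\ln 2S)$ without asymptotics or restrictions on the dimension.

The lower bounds rest on two facts. First, every protocol is dominated, in all parameter directions at once, by one weighted sample of agents whose total weight averages at most about $B/\kappa$ over the range of network sizes. Second, one agent can change the state by only a few bits on average, however large its data. The second fact removes the dependence on the dimension.

Section 2 defines the protocols and states the information inequality. Sections 3 and 4 treat the parametric and nonparametric scenarios. Section 5 gives an optimal protocol, and Section 6 concludes. All proofs are in the Appendix.

## 2 Idempotent consensus protocols

### 2.1 Communication model

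**Definition 1.** *A protocol consists of:*

- *a finite set $\mathcal W$ with a commutative, associative and idempotent operation $\vee$;*
- *an encoder, common to all agents, that maps the data and private random coins of agent $i$ to a state $z_i\in\mathcal W$;*
- *a binary prefix code on $\mathcal W$, with lengths $\ell(w)$;*
- *a decoder that maps a state to an estimate.*

*The encoder, code and decoder may depend on a random seed stored in the agents before deployment. With $W_n:=z_1\vee\dots\vee z_n$, the protocol has budget $B$ if*

$$\mathbb E\,\ell(W_n)\le B,\qquad n=1,\dots,S_{\max}.\tag{1}$$

Each agent transmits its state and merges what it receives. Under any schedule chosen independently of the data and the protocol's randomness, every message has the law of some $W_n$. This explains (1). An agent that has heard from everyone, directly or not, holds $W_S$. The *risk* $R$ is the mean square error of the estimate decoded from $W_S$, maximized over $S_{\min}\le S\le S_{\max}$.

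Entropy $\mathsf H$ and mutual information $\mathsf I$ are measured in nats. Let $\mathsf h(t)$ be the entropy of a Bernoulli variable of mean $e^{-t}$. Following [10], set

$$H_0:=\int_0^\infty \mathsf h(t)\frac{dt}{t},\qquad I_0:=\int_0^\infty\frac{t^2}{e^t-1}\frac{dt}{t}=\frac{\pi^2}{6},$$

$$\kappa_0:=\frac{H_0}{I_0}=1.3725\ldots,\qquad \kappa:=\frac{\kappa_0}{\ln2}.$$

The sharp regression results refer to the following regime.

**Assumption 2.** *$B\to\infty$, $\ S_{\max}/S_{\min}\to\infty$, $\ \ln S_{\max}/\ln S_{\min}\to1$, and $\ln B=o(\ln S_{\min})$.*

In this regime $\ln S$ may denote either $\ln S_{\min}$ or $\ln S_{\max}$.

### 2.2 Information carried by the consensus value

Let $\Theta$ be a random element, which will collect the unknown quantity and the seed. Given $\Theta$, let $u,u_1,u_2,\dots$ be i.i.d., with states $z=\psi(\Theta,u)$ and $z_i=\psi(\Theta,u_i)$. Let $N(t)$ be an independent Poisson process of unit rate. Put $W(t):=W_{N(t)}$, where $W_0$ is a neutral element adjoined to $\mathcal W$. For a square-integrable $h=h(\Theta,u)$, define

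$$s_h(t):=\mathbb E\Big[\sum_{i\le N(t)}h(\Theta,u_i)-t\,\mathbb E[h\mid\Theta]\ \Big|\ W(t),\Theta\Big].$$

If $h$ is the score of one agent, then $s_h(t)$ is the score of $W(t)$.

**Theorem 3.** *Let $1\le t_1<t_2$, and assume $\mathsf H(W(t)\mid\Theta)\le\bar H$ for all $t\le t_2$. For each $\varepsilon\in(0,1)$ there are a constant $c_\varepsilon$, depending only on $\varepsilon$, and weights $\rho_t=\rho_t(\Theta,z)\in[0,c_\varepsilon t]$, $t\in[t_1,t_2]$, with the following properties.*

*(a) The weights satisfy*

$$\int_{t_1}^{t_2}\mathbb E\rho_t\,\frac{dt}{t}\le\Big(\frac{1+\varepsilon}{\kappa_0}\ln\frac{t_2}{t_1}+c_\varepsilon\Big)\bar H .$$

*(b) For every scalar $h$, $\ \mathbb E\,s_h(t)^2\le\mathbb E[\rho_t h^2]$.*

*(c) If, given $\Theta$, $h$ is a standard Gaussian vector of any dimension, then*

$$\mathbb E\|s_h(t)\|^2\le2\ln t\ \mathbb E\rho_t+c_\varepsilon(1+\bar H)\ln(2+\ln|\mathcal W|).$$

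**Remark 4.** The case $h\equiv1$ of (a) and (b) is the scalar inequality asked for in [10], for finite state spaces. Regression needs more. In (b) the same weights serve for all $h$, so they define an experimental design. Summing (b) over coordinates would lose a factor that grows with the dimension, and (c) avoids this loss.

## 3 Parametric distributed estimation

### 3.1 Centralized and designed estimation

As in [1], let

$$y_i=Cb+\nu_i\in\mathbb R^M,\qquad b\sim\mathcal N(0,\Lambda_0)\ \text{in }\mathbb R^E,\qquad\nu_i\sim\mathcal N(0,\sigma^2I),\tag{2}$$

with $b,\nu_1,\nu_2,\dots$ independent, $\Lambda_0\succ0$, and loss $\|\hat b-b\|_2^2$.

A *design* is a matrix $\Xi=\sum_k\xi_kv_kv_k^T$, with unit vectors $v_k$ and weights $\xi_k\ge0$. It describes the observation of each *probe* $v_k^TCb$ with noise variance $\sigma^2/\xi_k$. Its *size* is $\operatorname{tr}\Xi$. Define

$$D(n):=\min_{\Xi\succeq0,\ \operatorname{tr}\Xi\le n}\operatorname{tr}\big(\Lambda_0^{-1}+\sigma^{-2}C^T\Xi C\big)^{-1}.$$

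The local and centralized estimators of [1] correspond to $\Xi=I$ and $\Xi=SI$.

### 3.2 Distributed versus centralized estimation

The first result needs no uncertainty on $S$.

**Theorem 5.** *In model (2), let $S_{\min}=S_{\max}=S\ge2$. Every protocol with budget $B$ has $R\ge D\big(8B\ln(2S)\big)$.*

When $S$ is uncertain, the constant can be identified.

**Theorem 6.** *Let Assumption 2 hold and put $n^*:=2B\ln S/\kappa$. Model (2) may vary with $B$, provided that $\|C\Lambda_0C^T\|/\sigma^2$ stays bounded.*

*(a) Every sequence of protocols with budget $B$ and $\ln\ln|\mathcal W|=o(\ln S)$ has $R\ge(1-o(1))D(n^*)$.*

*(b) If $E\ln\ln S=o(B)$, some such sequence has $R\le(1+o(1))D(n^*)$.*

### 3.3 An example

Take $C=\Lambda_0=I$ and $\sigma=1$, so that $D(n)=E/(1+n/E)$. Table 1 compares the estimators.

| estimator | mean square error |
|---|---|
| local | $E/2$ |
| centralized, or converged average consensus | $E/(1+S)$ |
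| any idempotent protocol | at least $E/(1+8B\ln(2S)/E)$ |
| best idempotent protocol, in the regime of Theorem 6 | $(1+o(1))\,\kappa E^2/(2B\ln S)$ |

*Table 1. Errors for $C=\Lambda_0=I$ and $\sigma=1$.*

To come within a factor two of the centralized error, an idempotent protocol needs $B\ge E(S-1)/(16\ln 2S)$. Up to a logarithm, this is one bit for every scalar measured in the network. Average consensus exchanges only $E$ scalars per step.

## 4 Nonparametric distributed function estimation

### 4.1 Centralized scenario

Let $\mathcal X=[0,1]^d$, and let the probability measure $\mu$ have a density bounded away from zero. Let $f$ be a continuous zero-mean Gaussian field whose covariance $K\not\equiv0$ satisfies, for some $\alpha\in(0,1]$,

$$K(x,x)-2K(x,x')+K(x',x')=O(|x-x'|^{2\alpha}).\tag{3}$$

Every Hölder continuous kernel qualifies, including the Gaussian, Matérn and spline kernels. Agent $i$ holds $x_i\sim\mu$ and

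$$y_i=f(x_i)+\nu_i.\tag{4}$$

The field, locations and noises are independent, and the loss is $\|\hat f-f\|_\mu^2$. The quantities $K,\mu,\sigma$ are fixed.

A design is now a finite measure $\xi$ on $\mathcal X$, its size is its mass, and the probes are the values $f(x)$. On the reproducing kernel Hilbert space $\mathcal H_K$, put $K_x:=K(x,\cdot)$ and $\Sigma_\xi:=\int K_x\otimes K_x\,d\xi(x)$. Define

$$D(n):=\inf_{\xi(\mathcal X)\le n}\operatorname{tr}\big[\Sigma_\mu(I+\sigma^{-2}\Sigma_\xi)^{-1}\big].$$

For $\xi=\sum_k\delta_{x_k}$ and noise variance $\sigma^2$, this trace is the error of the centralized Regularization Network of [1] with inputs $x_k$ and regularization parameter $\sigma^2$.

### 4.2 Distributed scenario

**Theorem 7.** *Consider model (4).*

*(a) If $\nu_i\sim\mathcal N(0,\sigma^2)$ and $S_{\min}=S_{\max}=S\ge2$, every protocol with budget $B$ has $R\ge D(8B\ln(2S))$.*

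*(b) Under Assumption 2 and $\ln S=B^{o(1)}$, the infimum of $R$ over all protocols with budget $B$ is $(1+o(1))D(n^*)$, where*

$$n^*=\begin{cases}2B\ln S/\kappa&\text{if }\nu_i\sim\mathcal N(0,\sigma^2),\\ B/\kappa&\text{if }\nu_i\text{ has density }e^{-|\nu|/\sigma}/(2\sigma).\end{cases}$$

In this regime, additional sensors help only through the tails of the noise. With Laplace noise they do not change the leading term.

## 5 An asymptotically optimal protocol

The building block is a counter. Its construction and constant come from [9,10]. We need a version whose error has essentially the same law for every count, so that the biases of two counters cancel.

**Proposition 8.** *Fix $\varepsilon>0$. For all large $m$ and all $S_{\max}\ge m$ there is a protocol, merging vectors of $O(m\ln S_{\max})$ bits by OR, with the following properties. Suppose that $n\le S_{\max}$ agents take part and the others start from the zero vector.*

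*(a) The expected code length is at most $mH_0/\ln2+O(m^{2/3}+\ln\ln S_{\max})$.*

*(b) The output satisfies $|\hat\lambda|=O(\ln S_{\max})$. For $n\ge1$ there is a variable $\zeta$, whose law does not depend on $n$, such that*

$$\mathbb E(\hat\lambda-\ln n-\zeta)^2=O(1/S_{\max}),\qquad\mathbb E\zeta^2\le\frac{1+\varepsilon}{mI_0},\qquad\mathbb E\zeta^4=O(1).$$

Rescale so that $\sigma=1$, and fix $\varepsilon\in(0,1/16)$. For Gaussian noise define a gain $\tau$ and a selection rule $\chi$ by

$$\tau^2:=2(1-8\varepsilon)\ln S_{\min},\qquad\chi(y):=\min\{1,e^{\tau y-(1+2\varepsilon)\tau^2}\}.$$

For Laplace noise take $\tau:=1$ and $\chi(y):=\mathbf 1\{y>\tfrac12\ln S_{\min}\}$.

---

**Algorithm 1.** Regression by one idempotent consensus

*Off-line work.* Choose a nearly optimal design of size about $n^*$, with few probes and weights $\xi_1,\dots,\xi_N$, as constructed in the Appendix. Give probe $k$ two independent counters, $+$ and $-$, with parameter

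$$m_k:=\frac{(1-\varepsilon)B\ln2}{2H_0}\,\frac{\xi_k}{\sum_j\xi_j}.$$

*On-line work.*

1. (local) In model (2), every agent serves probe $k$, with reading $y=v_k^Ty_i$. In model (4), the agents within distance $(n^*)^{-2/\alpha}$ of the probe's location serve it, with reading $y=y_i$. A serving agent takes part in counter $\pm$ with probability $\chi(\pm y)$.
2. (distributed) The agents merge all counters by OR.
3. (local) Each agent computes $\tilde y_k:=(\hat\lambda_k^+-\hat\lambda_k^-)/(2\tau)$. It applies the centralized Bayes estimator, treating $\tilde y_k$ as a measurement of probe $k$ with Gaussian noise of variance $1/\xi_k$.

---

The unknown $S$ cancels in step 3. The same tools give the exact cost of replacing an average consensus with an idempotent one, with no statistical model for the data.

**Proposition 9.** *Let the agents hold arbitrary numbers $y_i\in[0,1]$, and require (1) for every choice of these numbers. Suppose that $B$, $S_{\min}/B$ and $S_{\max}/S_{\min}$ diverge, and that $\ln\ln S_{\max}=o(B)$. Then the least worst-case mean square error in estimating $\frac1S\sum_iy_i$ is $(1+o(1))\,\kappa/(4B)$.*

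## 6 Conclusions

In large networks of uncertain size, regression by idempotent consensus reduces to an optimal design problem. Under the assumptions of Theorems 6 and 7, each bit buys $1.01\ldots\times\ln S$ Gaussian measurements, and independent counters are asymptotically as good as any other merge rule.

The results concern one consensus run with a finite state space. The lower bounds apply also to fixed-length messages, but the matching protocol uses variable-length ones. The logarithmic gain relies on Gaussian tails. We have not determined the sharp constant when $S$ is known or when $B$ is a power of $S$, although Theorems 5 and 7(a) remain valid there. Merge rules whose result depends on the schedule are not covered.

## A Appendix

We begin with two lemmas. Put $L(u):=-\ln(1-e^{-u})$. For $\Gamma\ge2$, define weights on $[0,t]$ by

$$\omega_t(r):=\frac{te^r\,\mathbf 1\{r\ge t/\Gamma\}}{e^t-e^{t/\Gamma}}\quad(t\le\Gamma),\qquad\omega_t(r):=2\cdot\mathbf 1\{r\ge t/2\}\quad(t>\Gamma).$$

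They integrate to $t$ and vanish on $[0,t/\Gamma)$. By convexity,

$$e^t-e^{t/\Gamma}\ge(1-1/\Gamma)(e^t-1).\tag{A.1}$$

Since $t/(1-e^{-t})\le1+t$, the weights are at most $\bar\omega:=2(1+\Gamma)$.

**Lemma A.1.** *Let $T>0$ have mean one, and let $p(r):=\mathbb P(T>r)$ satisfy $p(r+r')\le p(r)p(r')$. Define*

$$\eta(t):=tp(t)+\int_0^t\Big[p(r)L(t-r)-\frac{p(r)-p(t)}{e^{t-r}-1}\Big]dr,\qquad\iota(t):=\int_0^t\omega_t(r)^2p(r)\,dr.$$

*Then $p(r)\ge1-r$ and $\iota(t)\le c_\Gamma\, t/(1+t)^2$, where $c_\Gamma$ depends only on $\Gamma$. Moreover, for each $\varepsilon>0$ there is a $\Gamma$, independent of $p$, such that*

$$\int_0^\infty\iota(t)\frac{dt}t\le\frac{1+\varepsilon}{\kappa_0}\int_{1/\Gamma}^{\Gamma}\eta(t)\frac{dt}t.\tag{A.2}$$

**Proof.** *Tails.* Let $G(r):=\int_r^\infty p$. Submultiplicativity gives $G\le p=-G'$, and $G(0)=1$. Hence

$$G(r)\le e^{-r},\qquad1-r\le G(r)\le p(r)\le e^{1-r},$$

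where the last inequality uses $p(r)\le G(r-1)$ for $r\ge1$. Thus $\iota(t)\le4e^{-t/2}$ for $t>\Gamma$. Together with $\iota(t)\le\bar\omega^2t$, this gives the stated bound on $\iota$.

Let $T'$ be a standard exponential variable. We have shown that $\mathbb E(T-r)_+\le\mathbb E(T'-r)_+$ for all $r$, and the means are equal. Therefore $\mathbb E\Phi(T)\ge\mathbb E\Phi(T')$ for every concave $\Phi$ for which the expectations exist [18, Sec. 3.A].

*The exponential law is extremal.* Let $\iota_0$ be defined like $\iota$, but with weights $te^r/(e^t-1)$ for all $t$. Put $\gamma(t):=t/(1-e^{-t})$. By Fubini's theorem,

$$\int_0^\infty(\eta-\kappa_0\iota_0)\frac{dt}t=\mathbb E\Phi(T),\qquad\Phi(x):=x-\Phi_1(x)+\int_0^x\varphi(r)\,dr,$$

where

$$\Phi_1(x):=\int_0^x\!\!\int_x^\infty\frac{dt\,dr}{t(e^{t-r}-1)}=\int_0^1\!\!\int_1^\infty\frac{x}{e^{x(t-r)}-1}\,\frac{dt}{t}\,dr,$$

$$\varphi(r):=\int_0^\infty\Big[\frac{L(u)-\kappa_0e^{-2u}}{r+u}-\kappa_0e^{-2u}\,\frac{\gamma(r+u)^2-1}{r+u}\Big]du.$$

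All terms are finite. Indeed $0\le\Phi_1\le\pi^2/6$, while $\varphi(r)$ is $O(\ln^2r)$ at zero and $O(r)$ at infinity.

The function $x/(e^x-1)$ is convex. Hence $\Phi_1$, $\gamma$ and $\gamma^2$ are convex. Since $\gamma(0)=1$, the quotient $(\gamma(t)^2-1)/t$ increases. Also,

$$L(u)\ge e^{-u}+\tfrac12e^{-2u}\ge\tfrac32e^{-2u}\ge\kappa_0e^{-2u}.$$

So $\varphi$ decreases and $\Phi$ is concave.

The identity $(e^t\mathsf h(t))'=e^tL(t)$ gives $\int_0^te^{-r}L(t-r)\,dr=\mathsf h(t)$. For $p(r)=e^{-r}$ we thus have $\eta=\mathsf h$ and $\iota_0(t)=t^2/(e^t-1)$. Consequently

$$\mathbb E\Phi(T)\ge\mathbb E\Phi(T')=H_0-\kappa_0I_0=0.$$

*Truncation.* From $p(r)\le e^{1-r}$ we get $\eta\le2e\,\mathsf h$. The part of $\int\eta\,dt/t$ outside $[1/\Gamma,\Gamma]$ is therefore at most some $\delta_\Gamma$, which does not depend on $p$ and tends to zero as $\Gamma\to\infty$. By (A.1) and the tail bound on $\iota$,

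$$\int_0^\infty\iota\frac{dt}t\le\frac{1}{(1-1/\Gamma)^2\kappa_0}\Big(\int_{1/\Gamma}^\Gamma\eta\frac{dt}t+\delta_\Gamma\Big)+4e^{-\Gamma/2}.$$

By Cauchy–Schwarz, $\iota(t)\ge tp(t)$, so the left side is at least one. For large $\Gamma$ the additive terms can thus be absorbed, which gives (A.2). □

The next lemma uses the binary completely separating system; see [19].

**Lemma A.2.** *Let $Z_1,\dots,Z_J$, $J\ge2$, be states that are i.i.d. given $\Theta$. Suppose that the join of each nonempty proper subfamily has entropy at most $\bar H$ given $\Theta$. Then*

$$\mathsf H(Z_1\vee\dots\vee Z_J\mid Z_1\vee\dots\vee Z_{J-1},\Theta)\le2\lceil\log_2J\rceil\bar H/J.$$

**Proof.** Condition on $\Theta$ throughout. Label $Z_j$ with the binary expansion of $j-1$. For each digit position and each digit value, form the join of the states having that value in that position. Let $U$ be the list of these $2\lceil\log_2J\rceil$ joins.

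Let $V$ be the join of all states, and $V_j$ the join of all but $Z_j$. Every other label differs from that of $Z_j$ in some position. By idempotence, $V_j$ is the join of those entries of $U$ whose digit disagrees with the label of $Z_j$. The state $V$ is also a function of $U$.

Since $Z_j$ is independent of $V_j$, we have $\mathsf H(V\mid V_j)=\mathsf I(Z_j;V,V_j)\le\mathsf I(Z_j;U)$. By independence of the $Z_j$, the sum of the right sides is at most $\mathsf H(U)\le2\lceil\log_2J\rceil\bar H$. The left sides are all equal. □

### Proof of Theorem 3

We work conditionally on $\Theta$, and average over $\Theta$ whenever $\bar H$ is used. Write $z\preceq w$ when $z\vee w=w$. For a state $z$ of positive probability, put

$$T_z:=\inf\{t:z\preceq W(t)\},\qquad P_z(r):=\mathbb P(T_z>r),\qquad\theta:=\mathbb ET_z\in(0,\infty).$$

If $T_z>r+r'$, then neither the arrivals in $[0,r]$ nor those in $(r,r+r']$ have a join above $z$. So $P_z$ is submultiplicative, and Lemma A.1 applies to $T_z/\theta$. Fix $\Gamma$ as in (A.2), and define

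$$\omega(r,z):=\omega_{t/\theta}(r/\theta),\qquad\rho_t:=\int_0^t\omega(r,z)^2P_z(r)\,dr=\theta\,\iota(t/\theta)\le\bar\omega^2t.$$

The process $W$ is a finite Markov chain. For a function $g$ on states, put $g_r(w):=\mathbb Eg(w\vee W(t-r))$. The Kolmogorov equations give, for differentiable $\phi$,

$$\frac d{dr}\mathbb E\,\phi(X)=\mathbb E\big[\phi(X')-\phi(X)-\phi'(X)(X'-X)\big],\tag{A.3}$$

where $X=g_r(W(r))$, $X'=g_r(W(r)\vee z)$, and $z$ is an independent state.

*Part (a).* Let $Q_w^r$ be the law of $w\vee W(t-r)$. For $r<t$ its support does not depend on $r$ and contains that of $Q^r_{w\vee z}$. Apply (A.3) with $\phi(x)=x\ln x$ to the indicator of each state, and sum. This yields

$$\mathsf H(W(t)\mid\Theta)=\mathbb E\,\mathcal E_t(z),\qquad\mathcal E_t(z):=\int_0^t\mathbb E\big[\mathrm{KL}(Q^r_{W(r)\vee z}\,\|\,Q^r_{W(r)})\mid z,\Theta\big]dr.$$

The first law in the divergence is carried by the states above $z$. The divergence is therefore at least $-\ln(1-Y)$, where $Y:=\mathbb P(T_z>t\mid W(r))$. On $\{T_z\le r\}$ we have $Y=0$. On $\{T_z>r\}$ we use the two bounds

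$$-\ln(1-Y)\ge Y,\qquad-\ln(1-Y)\ge-\ln(1-x)+\frac{Y-x}{1-x},\quad x=e^{-(t-r)/\theta}.$$

Since $\mathbb EY=P_z(t)$, integration gives

$$\mathcal E_t(z)\ge\max\{tP_z(t),\ \theta\,\eta(t/\theta)\}.\tag{A.4}$$

Take $t=v/2$ in the first bound and use $P_z(t)\ge1-t/\theta$. This shows

$$\mathbb P(\theta\ge v)\le4\bar H/v\qquad(0<v\le t_2).\tag{A.5}$$

We now bound $\int_{t_1}^{t_2}\rho_t\,dt/t$ in three cases.

- If $\Gamma t_1\le\theta\le t_2/\Gamma$, then (A.2), (A.4) and $\mathcal E_t\ge0$ bound it by $\frac{1+\varepsilon}{\kappa_0}\int_{t_1}^{t_2}\mathcal E_t(z)\,dt/t$. In expectation this is at most the main term of (a).
- If $\theta>t_2/\Gamma$, it is at most $\bar\omega^2t_2$. By (A.5) this case contributes at most $4\bar\omega^2\Gamma\bar H$.
- Otherwise $\theta\le v_0:=\min\{\Gamma t_1,t_2/\Gamma\}$, and the integral is at most $c_\Gamma\theta^2/t_1$. By (A.5), $\mathbb E[\theta^2;\theta\le v_0]\le\int_0^{v_0}2v\,\mathbb P(\theta\ge v)\,dv\le8\bar Hv_0$. This case contributes at most $8c_\Gamma\Gamma\bar H$.

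This proves (a).

*Part (b).* Allow $h$ to be vector valued. Write $s_h(t)=g(W(t))$ and $\Delta_r:=g_r(W(r)\vee z)-g_r(W(r))$. Since $s_h(t)$ is centered, (A.3) with $\phi(x)=x^2$ gives

$$\mathbb E\|s_h(t)\|^2=\int_0^t\mathbb E\|\Delta_r\|^2dr.$$

The Poisson identity $n\,\mathbb P(N(t)=n)=t\,\mathbb P(N(t)=n-1)$ and exchangeability give

$$\mathbb E\|s_h(t)\|^2=t\,\mathbb E\langle h,\ g(W(t)\vee z)-g(W(t))\rangle.$$

By commutativity, the conditional mean of $\Delta_r$ given $u$ equals that of $g(W(t)\vee z)-g(W(t))$, for every $r$. The weights $\omega(\cdot,z)$ integrate to $t$, so

$$\mathbb E\|s_h(t)\|^2=\int_0^t\mathbb E\langle\omega(r,z)h,\Delta_r\rangle\,dr.$$

Now $\Delta_r$ is a function of $(W(r),W(r)\vee z)$ and vanishes if $z\preceq W(r)$. Cauchy–Schwarz therefore yields

$$\mathbb E\|s_h(t)\|^2\le\int_0^t\mathbb E\Big[\mathbf 1\{z\not\preceq W(r)\}\,\big\|\mathbb E[\omega(r,z)h\mid W(r),W(r)\vee z,\Theta]\big\|^2\Big]dr.\tag{A.6}$$

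Part (b) follows by Jensen's inequality.

*Part (c).* If $h$ is standard Gaussian under $Q$, the Gibbs variational inequality, applied to linear functions of $h$, gives

$$\|\mathbb E_{Q'}h\|^2\le2\,\mathrm{KL}(Q'\|Q)\quad\text{for every }Q'.\tag{A.7}$$

Fix $W(r)=w$ and $w'\ne w$. Let $q=q(w,w')$ be the probability of $\mathcal C=\{w\vee z=w'\}$, and put $M_j:=\mathbb E[\omega^j\mid\mathcal C]$. If $M_1>0$, the law with density $\omega\mathbf 1_{\mathcal C}/(qM_1)$ has divergence at most $\ln(M_2/(qM_1^2))$, by Jensen's inequality. Since $M_1^2\le M_2$, (A.7) gives

$$\|\mathbb E[\omega h\mid\mathcal C]\|^2\le2M_1^2\ln\frac{M_2}{qM_1^2}\le2M_2\Big(1+\ln\frac1q\Big).$$

The final bound is trivial if $M_1=0$.

Let $a_w:=\sum_{w'\ne w}q(w,w')$, and let $\mathsf H_w$ be the entropy of $q(w,\cdot)/a_w$ on $\{w'\ne w\}$. Insert the inequality

$$1+\ln\frac1q\le\ln t+\frac1{a_wt}+\ln\frac{a_w}q$$

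in (A.6). We obtain

$$\mathbb E\|s_h(t)\|^2\le2\ln t\ \mathbb E\rho_t+2\bar\omega^2\Big(1+\int_{t/\Gamma}^t\mathbb E[a_{W(r)}\mathsf H_{W(r)}]\,dr\Big).\tag{A.8}$$

Put $n_0:=|\mathcal W|+1$, $J:=\lceil4\ln n_0\rceil+1$ and $\delta:=r/(J-1)$. Conditioning on the number of arrivals in $(r,r+\delta]$ that are not below $w$ gives

$$\mathsf H(W(r+\delta)\mid W(r)=w)\ge a_w\delta\,e^{-a_w\delta}\,\mathsf H_w.$$

Apply Lemma A.2 to the joins over $J$ consecutive intervals of length $\delta$. It shows that the states with $a_w\delta\le1$ contribute at most $2e\lceil\log_2J\rceil\bar H/r$ to the integrand in (A.8).

For the other states, $a_wr>J-1$ and $\mathbb P(W(r)=w)\le e^{-a_wr}$. Using $xe^{-x}\le e^{-x/2}$, they contribute at most $n_0\ln n_0\,e^{-(J-1)/2}/r\le1/r$. Integrating over $[t/\Gamma,t]$ proves (c). □

### Common notation for the two scenarios

Rescale so that $\sigma=1$. In model (2), put

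$$\mathcal H=\mathbb R^E,\qquad\Omega=\Lambda_0,\qquad\Sigma_\Xi=\Lambda_0^{1/2}C^T\Xi C\Lambda_0^{1/2},$$

and take $\Lambda_0^{-1/2}b$ as the unknown. In model (4), put $\mathcal H=\mathcal H_K$ and $\Omega=\Sigma_\mu$. In both cases the unknown has independent standard Gaussian coordinates in an orthonormal eigenbasis $(e_j)$ of $\Omega$.

Write $\xi$ for a design in either model, and $D[\xi]:=\operatorname{tr}[\Omega(I+\Sigma_\xi)^{-1}]$. Let $\bar K$ be a constant bounding $\|C\Lambda_0C^T\|$ or $\sup_xK(x,x)$. The function $D$ is nonincreasing, and

$$D(cn)\ge D(n)/c\quad(c\ge1),\qquad D(n)\ge\frac{\operatorname{tr}\Omega}{1+\bar Kn}.\tag{A.9}$$

Let $\Theta$ consist of the unknown and the seed. Let $u_i$ consist of the location, noise and coins of agent $i$. For a finite combination $v$ of the $e_j$, the score of one agent in direction $v$ is

$$h_v=\nu^TC\Lambda_0^{1/2}v\ \ \text{in (2)},\qquad h_v=v(x)\,l(\nu)\ \ \text{in (4)},$$

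where $l(\nu)=\nu$ for Gaussian noise and $l(\nu)=\operatorname{sign}\nu$ for Laplace noise.

**Lemma A.3.** *Let $W$ be either $W_S$, or $W(t)$ with an independent random $t$ that is adjoined to $\Theta$. Put $s_v:=\mathbb E[\sum_ih_v(u_i)\mid W,\Theta]$. If $\mathbb Es_v^2\le\langle v,\Sigma_\xi v\rangle$ for all $v$, then every estimator based on $W$ and the seed has mean square error at least $D[\xi]$.*

**Proof.** We use the van Trees inequality [20]: for a standard Gaussian prior and a regular model with mean Fisher information matrix $\mathcal I$, the error matrix of any estimator dominates $(I+\mathcal I)^{-1}$. Apply it to the first $J$ coordinates, treating the rest of $\Theta$ as observed. The score in direction $v$ is $s_v$.

With $\Pi$ the projection on these coordinates, the error is therefore at least $\operatorname{tr}[\Pi\Omega\Pi(I+\Pi\Sigma_\xi\Pi)^{-1}]$. Both $\Omega$ and $\Sigma_\xi$ are trace class, so this tends to $D[\xi]$ as $J\to\dim\mathcal H$. □

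### Proof of Theorems 5 and 7(a)

Let $d_k:=\mathbb E[s_v\mid W_k,\Theta]-\mathbb E[s_v\mid W_{k-1},\Theta]$. By the Markov property these are martingale differences, so $\mathbb Es_v^2=\sum_k\mathbb Ed_k^2$. Exchangeability, and the fact that $h_v(u_k)$ is centered and independent of the past, give

$$\mathbb Es_v^2=S\,\mathbb E[h_v(u_k)s_v]=S\,\mathbb E[h_v(u_k)d_k],\qquad k=1,\dots,S.$$

Put $\bar\nu_k:=\mathbb E[\nu_k\mid W_{k-1},W_k,x_k,\Theta]$, omitting $x_k$ in model (2). Let $\bar h_{v,k}$ be $h_v(u_k)$ with $\nu_k$ replaced by $\bar\nu_k$. The numbers $c_k:=2k/(S+1)$ sum to $S$, so $\mathbb Es_v^2=\sum_kc_k\mathbb E[\bar h_{v,k}d_k]$. By Cauchy–Schwarz,

$$\mathbb Es_v^2\le\sum_kc_k^2\,\mathbb E\bar h_{v,k}^2=\langle v,\Sigma_\xi v\rangle.$$

Here the design is $\sum_kc_k^2\,\mathbb E[\bar\nu_k\bar\nu_k^T]$ in model (2), and $\sum_kc_k^2\,\mathbb E[\bar\nu_k^2;\,x_k\in dx]$ in model (4).

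By (1), $\mathsf H(W_n\mid\Theta)\le B\ln2$ for $n\le S$. Inequality (A.7) and Lemma A.2 then give

$$\mathbb E\|\bar\nu_k\|^2\le2\,\mathsf I(\nu_k;W_k\mid W_{k-1},x_k,\Theta)\le2\,\mathsf H(W_k\mid W_{k-1},\Theta)\le\frac{4B\ln(2S)}k.$$

For $k=1$ the last step follows directly from (1). Since $\sum_kc_k^2/k\le2$, the design has size at most $8B\ln(2S)$. Lemma A.3 completes the proof. □

### Proof of the lower bounds in Theorems 6 and 7(b)

Take $t_1=2S_{\min}$ and $t_2=S_{\max}/2$, and draw $t$ with $\ln t$ uniform on $[\ln t_1,\ln t_2]$.

*Entropy.* To encode $W(r)$, split the arrivals into groups of at most $S_{\max}$. Send the codeword of each group's join after a flag bit, and end with a stop bit. For $r\le t_2$, Chebyshev's inequality gives $\mathbb E\lceil N(r)/S_{\max}\rceil\le1+3/S_{\max}$. Thus Theorem 3 applies with $\bar H=(1+o(1))B\ln2$. Averaging also over $t$,

$$\mathbb E\rho_t\le(1+\varepsilon+o(1))\,B/\kappa.\tag{A.10}$$

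*The dominating design.* In model (2), take $\Xi:=\mathbb E[s_\nu(t)s_\nu(t)^T]$. It satisfies the hypothesis of Lemma A.3 with equality. By Theorem 3(c), (A.10) and $\ln\ln|\mathcal W|=o(\ln S)$, its size is at most $(1+\varepsilon+o(1))n^*$.

In model (4), take $\xi(dx):=\mathbb E[\rho_t\,l(\nu)^2;\,x\in dx]$. It satisfies the hypothesis by Theorem 3(b). For Laplace noise its size is $\mathbb E\rho_t$. For Gaussian noise its size is at most

$$2\ln t_2\ \mathbb E\rho_t+c_\varepsilon t_2\,\mathbb E(\nu^2-2\ln t_2)_+\le2\ln t_2\ \mathbb E\rho_t+2c_\varepsilon.$$

In all cases, every estimator based on $W(t)$ has error at least $D((1+\varepsilon+o(1))n^*)$.

*Removing the Poisson size.* Project the protocol's estimate on the ball of squared radius $S_{\min}\operatorname{tr}\Omega$, in the norm of the loss. This does not increase the error when $b$, or $f$, lies in the ball. The fourth moment of its norm is at most $3(\operatorname{tr}\Omega)^2$, so the opposite event contributes $O(\operatorname{tr}\Omega/S_{\min})$. The event $N(t)\notin[S_{\min},S_{\max}]$ has probability exponentially small in $S_{\min}$.

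The projected estimate, applied to $W(t)$, therefore has error at most $R+O(\operatorname{tr}\Omega/S_{\min})$. Since $n^*=o(S_{\min})$, (A.9) shows that the last term is $o(D(n^*))$. Use (A.9) again and let $\varepsilon\to0$. □

### Proof of Proposition 8

Put $F(v):=1-\exp(-e^v)$ and $\lambda:=\ln n$. An ideal *array* with parameter $m$ has bits $X_j$, $j\in\mathbb Z$, and an offset $U$, uniform on $[0,1)$, taken from the seed. Each participant sets bit $j$ independently with probability $F(-(j+U)/m)$. Given $U$, the merged bits are independent with means $F(\lambda-(j+U)/m)$. We use one such array and an independent pilot array $(X'_j,U')$ with parameter $m':=m^{2/3}$.

*Pilot.* Define

$$\tilde\lambda:=\frac1{m'}\Big(U'+\sum_j(X'_j-\mathbf 1\{j\le0\})\Big)-c_0.$$

Write $U'-m'\lambda=U''-k$, with $k$ an integer and $U''$ uniform on $[0,1)$. Shifting $j$ by $k$ shows that the law of $\zeta_0:=\tilde\lambda-\lambda$ does not depend on $\lambda$. Choose $c_0=O(1)$ to center it.

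Given the offset, the sum has independent bounded terms with total variance $O(m')$. Its conditional mean varies by at most one with the offset. Hence $\mathbb E\zeta_0^4=O(m'^{-2})$.

*Correction.* We have $\int F'^2/(F(1-F))=I_0$. Truncating and renormalizing $F'/(I_0F(1-F))$ gives a smooth, compactly supported $g$ with

$$\int gF'=1,\qquad\int g^2F(1-F)\le\frac{1+\varepsilon/2}{I_0}.$$

With $v_j:=\tilde\lambda-(j+U)/m$, the ideal output is

$$\lambda+\zeta:=\tilde\lambda+\frac1m\sum_jg(v_j)\big(X_j-F(v_j)\big).$$

Given the pilot, the $v_j$ form a uniformly shifted grid, and $X_j$ has mean $F(v_j-\zeta_0)$. So the law of $\zeta$ does not depend on $\lambda$.

Condition on the pilot and on $U$. Taylor expansion and Riemann sums show that $\zeta$ has mean $O(\zeta_0^2+|\zeta_0|/m)$ and variance at most

$$\frac1m\Big(\frac{1+\varepsilon/2}{I_0}+O\big(|\zeta_0|+1/m\big)\Big).$$

This gives the bound on $\mathbb E\zeta^2$ for large $m$. The correction is bounded, so $\mathbb E\zeta^4=O(1)$.

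*Finite arrays.* Keep only the bits with $|j|\le5m\ln S_{\max}$, and likewise for the pilot with $m'$. Replace each discarded bit by $\mathbf 1\{j\le0\}$. For $1\le n\le S_{\max}$, a union bound shows that some bit changes with probability $O(S_{\max}^{-3})$. The resulting output $\hat\lambda$ is always $O(\ln S_{\max})$. Cauchy–Schwarz gives (b).

*Code.* For the main array use a Shannon code for the uniform mixture of the following laws: the point mass at zero, and the laws of the array for $\lambda'$ on a grid of step $1/m$ covering $[0,\ln S_{\max}]$. Averaged over $U$, the array has entropy at most $mH_0$. For $0\le\delta\le1$,

$$\mathrm{KL}\big(F(v)\,\|\,F(v+\delta)\big)\le e^{-e^v}e^v(e^\delta-1).$$

So the mean divergence from the law at the next grid point is at most $m(e^{1/m}-1)\le2$. The mixture costs a further $O(\ln(m\ln S_{\max}))$. Coding the pilot in the same way proves (a). □

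### Proof of the upper bounds in Theorems 6 and 7(b)

Write $n=n^*$ and fix $\varepsilon$. Below, $c>0$ denotes constants that may depend on $\varepsilon$. The constants in $O(\varepsilon)$ are absolute.

*Step 1: a design with few probes.* We construct a design with $N$ probes such that

$$\sum_k\xi_k\le(1+2\varepsilon)n,\qquad\xi_k\ge\frac{\varepsilon n}N,\qquad D[\xi]\le(1+O(\varepsilon))D(n),\qquad N\ln\ln S=o(B).\tag{A.11}$$

The second condition is obtained at the end, by adding $\varepsilon n/N$ to every weight.

In model (2), compress an optimal $\Xi$ to the range of $C$ and diagonalize it. This gives $N\le E$.

In model (4), start from a design of size $n$ and value at most $(1+\varepsilon)D(n)$. By (3), $|v(x)-v(x')|=O(|x-x'|^\alpha)\|v\|_K$ for $v\in\mathcal H_K$. Moving the mass to the nearest points of a grid with $n^{O(1)}$ points therefore gives a design $\xi'$ with $I+\Sigma_\xi\preceq(1+\varepsilon)A$, where $A:=I+\Sigma_{\xi'}$.

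Put $\Lambda(x):=\langle K_x,A^{-1}K_x\rangle$ and $E':=\int\Lambda\,d\xi'=\operatorname{tr}(\Sigma_{\xi'}A^{-1})$. Split this trace along the span of the $K_x$ over a $\delta$-grid and its orthogonal complement. Since $\Sigma_{\xi'}A^{-1}$ is dominated by both $I$ and $\Sigma_{\xi'}$, we get $E'=O(\delta^{-d}+n\delta^{2\alpha})$. Hence $E'=O(n^{d/(d+2\alpha)})$.

We now sample by leverage, as in [21]. Let $w(x):=(E'+1)/(\Lambda(x)+1/n)$. Draw $N$ independent points $a_k$ from the probability measure $\xi'/w$, and give them weights $w(a_k)/N$. On the span of the $K_x$ over the support of $\xi'$, the operators

$$\tfrac1NA^{-1/2}\big(I+w(a_k)K_{a_k}\otimes K_{a_k}\big)A^{-1/2}$$

are independent and positive. They have norm at most $(E'+2)/N$, and their sum has mean $I$. By the matrix Chernoff bound [22], the sum has an eigenvalue below $1-\varepsilon$ with probability at most

$$n^{O(1)}\exp\Big(-\frac{\varepsilon^2N}{2(E'+2)}\Big),$$

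where the prefactor is the dimension. The total weight has mean $n$ and variance at most $n^2(E'+1)/N$. Hence, for $N$ of order $\varepsilon^{-2}(E'+2)\ln n$, some sample has total weight at most $(1+\varepsilon)n$ and satisfies $I+\Sigma\succeq(1-\varepsilon)A$. Since $n=B^{1+o(1)}$, we have $N\le B^{1-c}$, and (A.11) follows.

*Step 2: budget.* By (A.11), $\min_km_k/\ln\ln S\to\infty$. Proposition 8(a) bounds the expected length of the concatenated codes by $(1-\varepsilon+o(1))B$, for every set of agents. The state has $O(B\ln S)$ bits, so $\ln\ln|\mathcal W|=o(\ln S)$.

*Step 3: accuracy of a probe.* For $|\vartheta|\le\varepsilon\sqrt{\ln S_{\min}}$ and a number $q_0$ independent of $\vartheta$,

$$\mathbb E\chi(\vartheta+\nu)=q_0e^{\tau\vartheta}\big(1+O(S^{-c})\big),\qquad q_0e^{\tau\vartheta}\ge S_{\min}^{-1+2\varepsilon}.\tag{A.12}$$

For Laplace noise this is immediate. For Gaussian noise take $q_0=e^{-(1/2+2\varepsilon)\tau^2}$. Exponential tilting shows that the cap in $\chi$ removes a fraction at most $\mathbb P(\nu>2\varepsilon\tau-\vartheta)\le e^{-\varepsilon^2\tau^2/2}$ of the mean. The second claim follows from $(1+6\varepsilon)(1-8\varepsilon)\le1-2\varepsilon$.

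Let $\vartheta_k$ be the true value of probe $k$. In model (4), let $o_k$ be the supremum of $|f-\vartheta_k|$ over the region that serves it. This region has measure $S^{-o(1)}$. By (3), Dudley's entropy bound and Gaussian concentration [23] give

$$\mathbb Eo_k^2=O(n^{-4}),\qquad\mathbb P\big(\sup|f|>\varepsilon\sqrt{\ln S_{\min}}\big)=O(S^{-c}).$$

In model (2), put $o_k=0$. The same tail bound holds for $|\vartheta_k|$, because its variance is at most $\bar K$.

Given the unknown, the numbers $n_k^\pm$ of participants are binomial. Outside the tail event, their means are at least $S_{\min}^\varepsilon$, by (A.12). Chebyshev's inequality and (A.12) show that, with probability $1-O(S^{-c})$,

$$\Big|\frac{\ln n_k^+-\ln n_k^-}{2\tau}-\vartheta_k\Big|\le o_k+O(S^{-c}).$$

Let $\zeta_k^\pm$ be the variables of Proposition 8, using independent copies when a count is zero. Their conditional laws do not depend on the counts. They are therefore independent of each other and of the unknown. Write

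$$\tilde y_k=\vartheta_k+\frac{\zeta_k^+-\zeta_k^-}{2\tau}+r_k.$$

The middle term is centered, and its variance is at most

$$\frac{1+\varepsilon}{2\tau^2m_kI_0}\le\frac{1+O(\varepsilon)}{\xi_k}.$$

Also $\mathbb Er_k^4=O(\ln^4S)$. Applying Cauchy–Schwarz on the exceptional event, and using $n=S^{o(1)}$, we obtain $\mathbb Er_k^2=O(n^{-4})$ uniformly in $k$.

*Step 4: risk.* The estimator in Algorithm 1 is linear in the $\tilde y_k$. Without the terms $r_k$, its error is at most $(1+O(\varepsilon))D[\xi]$. These terms change the estimate, in mean square, by at most

$$\|\Omega\|\,\bar K\ \mathbb E\Big(\sum_k\xi_k|r_k|\Big)^2=O(n^{-2})\operatorname{tr}\Omega,$$

which is $o(D(n))$ by (A.9). All bounds are uniform over $S\in[S_{\min},S_{\max}]$. Letting $\varepsilon\to0$ slowly completes the proof. □

### Proof of Proposition 9

For the lower bound, draw $\vartheta$ from a fixed smooth prior on $[\frac12-\varepsilon,\frac12+\varepsilon]$ that vanishes at the endpoints and has finite Fisher information $I_\varepsilon$. Let the $y_i$ be Bernoulli with mean $\vartheta$. The score of one agent is at most $(\frac12-\varepsilon)^{-1}$ in absolute value.

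Choose $t$ as in the derivation of (A.10), which remains valid here. By Theorem 3(b) and the scalar van Trees inequality, every estimator of $\vartheta$ from $W(t)$ has mean square error at least

$$\Big(I_\varepsilon+\frac{(1+\varepsilon+o(1))B}{(\frac12-\varepsilon)^2\kappa}\Big)^{-1}.$$

Clip the protocol's output to $[0,1]$. The mean square distance between the average and $\vartheta$ is $O(1/S_{\min})=o(1/B)$, and so is the probability that $N(t)\notin[S_{\min},S_{\max}]$. Letting $\varepsilon\to0$ gives the lower bound.

For the upper bound, use two counters with $m=(1-\varepsilon)B\ln2/(2H_0)$. Agent $i$ takes part in counter $+$ with probability $y_i$, and in counter $-$ otherwise. Two further bits record whether each counter has a participant. If one has none, output $0$ or $1$ accordingly. Otherwise output $1/(1+e^{\hat\lambda^--\hat\lambda^+})$.

The logistic function is $\frac14$-Lipschitz. By Proposition 8, the mean square distance of the output from $n^+/S$ is at most

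$$\frac{1+\varepsilon+o(1)}{8mI_0}=(1+O(\varepsilon))\frac{\kappa}{4B}.$$

Finally, $n^+/S$ differs from the average by $O(1/S)$ in mean square. □
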